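\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\bigOh}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The price of job parallelism\\ upon a varying number of processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collette, Cucu and Goossens showed that, upon a fixed number of identical processors, implicit deadline sporadic tasks with work-limited parallelism can be scheduled optimally without knowing the future, and that they reduce to sequential tasks. We determine how far these results extend when the number of available processors varies between $\mu\ge1$ and $\Delta\mu$ and is revealed on-line. Arrivals and platform changes occur at integer instants, and preemptions and migrations are free. We prove that the worst-case speed-up needed by an on-line scheduler is $2^{\Theta(\sqrt{\log\Delta})}$ as $\Delta$ grows. The lower bound holds for tasks with a common period and for randomized schedulers. The upper bound is reached by giving each task a constant fraction of the available processors. For sequential tasks, a speed-up of $\bigOh(\log^2\Delta)$ suffices. Lastly, a deterministic on-line scheduler that is given more processors instead of faster ones may need $\Omega(\Delta^{1/7})$ times as many.
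\end{abstract}

\section{Introduction}\label{intro}

A real-time application does not always own its platform. Processors fail, are switched off to respect a power limit, or are claimed by more critical applications. The number of processors left to the application then changes over time, and the scheduler may learn of a change only when it happens. Parallel jobs that adapt their number of processors at run time look well suited to such platforms.

We consider \emph{sporadic} tasks with \emph{implicit deadlines}. A task $\tau_i$ releases jobs at least $T_i$ time units apart, and each job must receive $C_i$ units of execution within $T_i$ time units of its arrival. A system is \emph{feasible} if every legal arrival pattern admits a schedule meeting all deadlines. That schedule may depend on the future, whereas an \emph{on-line} scheduler must decide from what it has seen.

Collette, Cucu and Goossens~\cite{ccg} added job parallelism to this model. For $m$ permanently available processors they gave an exact utilization bound, an optimal schedule that needs no knowledge of the arrivals, and a reduction to sequential tasks with no loss of optimality. Since the bound is exact, it can only be improved by weakening its assumptions. We drop the assumption that the processors are permanently available, and we measure what is lost.

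\subsection{Model}

As in~\cite{ccg}, a task has a tuple $\Gamma_i=(\gamma_{i,1},\ldots,\gamma_{i,m})$, where $\gamma_{i,j}$ is the rate at which one of its jobs progresses on $j$ processors. We denote by $\gamma_i$ the piecewise linear function on $[0,m]$ which interpolates these values, with $\gamma_i(0)=0$. The restrictions of~\cite{ccg} (extended version) then read as follows.

\begin{definition}[work-limited parallelism]\label{def:wl}
A task $\tau_i$ is \emph{work-limited} if $\gamma_i$ is concave and strictly increasing, and $\gamma_{i,j}/j$ is strictly decreasing in $j$.
\end{definition}

A task is \emph{sequential} if $\gamma_i(x)=\min(x,1)$. The platform offers at least $\mu\ge1$ and at most $m$ identical processors at any time. Logarithms are in base~$2$, and throughout the paper
\[
\Delta\equals m/\mu,\qquad L\equals\log\Delta .
\]
The case $\Delta=1$ is the setting of~\cite{ccg}.

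\subsection{Related research}

We compare on-line schedulers with feasibility by giving them faster or more processors, following Phillips et al.~\cite{pstw}. The result of~\cite{ccg} gives a first bound of each kind. Its schedule for $m$ processors can be scaled down to the $\mu$ permanent ones if they are $\Delta$ times faster. It can also be run unchanged if the number of processors is multiplied by $\lceil\Delta\rceil$.

Two earlier results on varying platforms suggest that much less should be needed. For sequential jobs released together, Albers and Schmidt~\cite{as} obtain the optimal makespan on-line if the next instant of change is known. For parallel jobs released together and sharing a rate function $x^{a}$, $0<a<1$, the makespan is minimized by giving each job a constant fraction of the processors, however their number varies. This is due to Prasanna and Musicus~\cite{pm}; see also Guermouche et al.~\cite{gmsv}. In real-time theory, partially available platforms are described by the parallel supply function of Bini et al.~\cite{bbb}, of which we use a variant.

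Our proofs borrow two ideas from other areas. In on-line max-min allocation with $n$ agents, no algorithm guarantees more than a fraction $1/n$ of the optimum: the adversary offers public items, and then private items for all agents but one (see Hajiaghayi et al.~\cite{hkps}). Our lower bounds follow this outline. The difficulty is that identical processors are never private, since every task can use them. The second idea is to cover or pack a class of functions with lattice paths, which goes back to Kolmogorov and Tikhomirov~\cite{kt}. Related counting arguments bound the number of solutions needed to approximate all ordered norms, from above (Chakrabarty and Swamy~\cite{cs}) and from below (Gupta et al.~\cite{gms}).

\subsection{This research}

We prove that the worst-case speed-up needed to schedule work-limited tasks on-line lies between
\[
2^{(1-o(1))\sqrt{\log\Delta}}\qquad\text{and}\qquad 2^{(1.59+o(1))\sqrt{\log\Delta}}
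\]
as $\Delta\to\infty$, uniformly in $\mu$. The factor $\Delta$ inherited from~\cite{ccg} can thus be brought below every positive power of $\Delta$, but not down to any power of $\log\Delta$. The lower bound uses tasks with a common period. With the constant $1/\sqrt2$ in place of $1$, it holds even if the scheduler sees almost a whole period into the future. The upper bound holds for any number of tasks and any periods.

We also prove that sequential tasks need a speed-up of at most $4(\log\Delta+2)^2$, so the large factor is due to job parallelism. Finally, additional processors are a poor substitute for speed: a deterministic scheduler may need their number multiplied by $\Omega(\Delta^{1/7})$. All results assume that arrivals and platform changes occur at integer instants. We know of no earlier lower bound for this problem, and of no upper bound better than $\Delta$.

\subsection{Organization}

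Section~\ref{sec:model} gives the definitions and a small example. Section~\ref{sec:main} proves the lower bound and then the upper bound. Section~\ref{sec:reduc} deals with sequential tasks and with additional processors. Section~\ref{sec:disc} discusses what remains open.

\section{Definitions and assumptions}\label{sec:model}

A task system $\tau$ consists of $n$ independent tasks $\tau_i=(C_i,T_i,\Gamma_i)$, with $C_i>0$ and integer periods $T_1\le\cdots\le T_n$. The utilization of $\tau_i$ is $u_i\equals C_i/T_i$. Time is divided into \emph{slots} $[t,t+1)$, $t\in\mathbb N$, and jobs arrive at the beginning of slots. Preemptions and migrations may occur at any real instant, at no cost.

\begin{definition}[profile]
A \emph{profile} is a function $M:\mathbb N\to\{\mu,\ldots,m\}$ giving the number of processors available in each slot. The system $\tau$ is \emph{feasible upon $M$} if, for every legal arrival pattern, some schedule on these processors meets all deadlines.
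\end{definition}

An \emph{on-line} algorithm knows $\tau$, $\mu$ and $m$. When it schedules slot $t$, it also knows the arrivals up to time $t$ and the values $M(0),\ldots,M(t)$. It has \emph{look-ahead} $F$ if it knows $M(t')$ for all $t'\le t+F$. There is no look-ahead unless we say so. At \emph{speed} $s$, all rates $\gamma_{i,j}$ are multiplied by $s$.

\begin{definition}[speed-up factor]
An on-line algorithm has \emph{speed-up factor} $s$ for $\tau$ if, at speed $s$, it meets all deadlines for every legal arrival pattern and every profile upon which $\tau$ is feasible at speed $1$. We denote by $S(\mu,m)$ the supremum, over work-limited systems $\tau$, of the infimum of the achievable speed-up factors.
\end{definition}

\subsection{Shares and canonical schedules}

The \emph{share} of a task in a slot is the total processor time assigned to it in that slot. The next lemma is the result of~\cite{ccg} for a single slot. Its schedule is their canonical schedule, which extends McNaughton's rule~\cite{mcn}.

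\begin{lemma}\label{lem:share}
Consider a slot with $M(t)$ processors of speed $1$. The shares $x_i$ satisfy $\sum_i x_i\le M(t)$, and $\tau_i$ is offered at most $\gamma_i(x_i)$ units of execution. Conversely, for all reals $x_i\ge0$ with $\sum_i x_i\le M(t)$, some schedule of the slot offers exactly $\gamma_i(x_i)$ units to each $\tau_i$.
\end{lemma}

\begin{proof}
The bound $\gamma_i(x_i)$ is Jensen's inequality. For the converse, place consecutive intervals of lengths $x_i$ in $[0,M(t))$. Let the point $j-1+\delta$, with $0\le\delta<1$, stand for processor $j$ at time $t+\delta$. Then $\tau_i$ always holds $\lfloor x_i\rfloor$ or $\lceil x_i\rceil$ processors, and $\gamma_i$ is linear between these two values.
\end{proof}

From now on we describe schedules by their shares. We shall use that $\gamma_i(\lambda x)\ge\lambda\gamma_i(x)$ for $0\le\lambda\le1$, by concavity.

Suppose that all tasks have period $T$ and that the profile repeats every $T$ slots. To prove feasibility it is then enough to give shares for $T$ slots which offer $C_i$ units to each $\tau_i$. Indeed, if these shares are repeated, every job sees each of the $T$ slots exactly once, whenever it arrives.

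\subsection{An example}

Let $\mu=1$ and $m=7$, and consider
\[
\tau_1=\bigl(38,3,(10,19,20,21,22,23,24)\bigr),\qquad
\tau_2=\bigl(30,3,(10,15,20,25,30,35,40)\bigr).
\]
Upon the profile which repeats $(1,3,3)$ this system is feasible, with shares $(0,2,2)$ for $\tau_1$ and $(1,1,1)$ for $\tau_2$. Upon the profile which repeats $(1,7,1)$ it is feasible too, with shares $(1,2,1)$ and $(0,5,0)$.

No on-line algorithm handles both profiles at speed $1$. Release both tasks at time $0$, and let $x$ be the share of $\tau_1$ in the first slot. Upon the first profile, let $y$ be its total share in the next two slots. Since $\gamma_1(\xi)\le1+9\xi$ and $\gamma_2(\xi)\le5+5\xi$, meeting the deadlines requires
\[
38\le10x+2+9y\qquad\text{and}\qquad30\le10(1-x)+10+5(6-y).
\]
The second inequality gives $y\le4-2x$, and the first then gives $x=0$. But with $x=0$, the task $\tau_1$ receives at most $24+10<38$ units upon the second profile.

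\section{Our on-line scheduling problem}\label{sec:main}

We first give a necessary condition on the speed of any on-line algorithm. We then give an algorithm which matches it up to a constant factor in the exponent.

\subsection{A necessary speed}

\begin{theorem}\label{thm:lower}
There is a constant $L_0$ such that the following holds for all $\mu,m$ with $L\ge L_0$ and every integer $B$ with $1\le B\le L^{1/4}$. There exist a work-limited system $\tau$ with a common period $T$, and a finite set of profiles upon each of which $\tau$ is feasible, with this property. Release every task at time $0$. If a possibly randomized on-line algorithm, with speed $s$ and look-ahead $(1-1/L)\,T/B$, completes these jobs by time $T$ with probability at least $1/2$ upon each of the profiles, then
\[
s\ \ge\ L^{-4B}\cdot2^{\sqrt{LB/(B+1)}} .
\]
\end{theorem}

The idea is to encode a binary word in each rate function. The $p$-th letter tells whether going from $R^{p-1}$ to $R^p$ processors multiplies the rate by about $R$ or leaves it about the same. A short burst of many processors then completes some jobs and is almost useless for others. For each word $z$ we build a profile whose bursts complete all jobs except those of type $z$. These jobs need the opening slots, during which $z$ is still unknown.

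\begin{proof}
We define the tasks and the profiles, prove feasibility, bound what an on-line algorithm achieves, and finally choose the parameters.

\medskip\noindent\emph{The words.}
Let $K\ge2$ be an integer, chosen at the end, and let $N\equals BK$. For a binary word $w$, let $h_w(p)$ be the number of ones among its first $p$ letters. On words $g$ of length $K$, the sum $\sum_{p=1}^K h_g(p)$ takes at most $K(K+1)/2+1\le K^2$ values. Hence there is a set $A\subseteq\{0,1\}^K$ on which this sum is constant and whose size $q$ satisfies
\[
2^K/K^2\le q\le2^K .
\]
For distinct $g,g'\in A$, the functions $h_g$ and $h_{g'}$ differ and have the same sum. So there is a position $p$ with $h_g(p)>h_{g'}(p)$.

A \emph{type} is a word of length $N$ made of $B$ \emph{blocks}, each taken from $A$. We set
\[
R\equals3Nq^{B+1},\qquad r\equals\mu R^2,\qquad C\equals R^{N+1},\qquad T\equals C+B(R+1)C,
\]
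and we assume for the moment that
\begin{equation}\label{eq:fit}
R^{N+3}\le\Delta .
\end{equation}

\medskip\noindent\emph{The tasks.}
For each of the $q^B$ types $w$ there are $r$ tasks, with execution requirement $C$, period $T$ and rate function
\[
\gamma_w(x)\equals\frac xm+\sum_{p=0}^{N}R^{h_w(p)}\min\Bigl(\frac{x}{R^p},1\Bigr).
\]
This function is concave and strictly increasing, and its breakpoints are integers. Each term divided by $x$ is non-increasing, and the term $p=0$ divided by $x$ equals $1/x$ for $x\ge1$. The tasks are therefore work-limited. For $0\le p\le N$ and $0\le x\le m$ we have
\begin{align}
\gamma_w(R^p)&\ge R^{h_w(p)},\label{eq:low}\\
\gamma_w(x)&\le(N+2)\,x,\label{eq:lin}\\
\gamma_w(x)&\le(N+2)\,R^{h_w(p)}\,(1+x/R^p).\label{eq:up}
\end{align}
Inequality~\eqref{eq:low} keeps only the term of index $p$, and~\eqref{eq:lin} follows from $h_w(p)\le p$. For~\eqref{eq:up}, the term $x/m$ and each term of index $p'\le p$ are at most $R^{h_w(p)}$. Each term of index $p'>p$ is at most $R^{h_w(p')-p'}x\le R^{h_w(p)-p}x$.

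\medskip\noindent\emph{The profiles.}
For each type $z$, the profile $M_z$ repeats every $T$ slots. It starts with an \emph{opening} of $C$ slots with $r$ processors. Then come stages $b=1,\ldots,B$, each of $(R+1)C$ slots. Stage $b$ contains, in this order:
\begin{itemize}
\item $RC$ slots with $\mu$ processors;
\item for each $p=(b-1)K+1,\ldots,bK$, a \emph{burst} of $C/R^{h_z(p)+1}$ slots with $r\,q^{B-b+1}R^p$ processors;
\item slots with $\mu$ processors until the end of the stage.
\end{itemize}
The burst lengths are integers, and in one stage they sum to at most $KC/R\le C$. The number of processors never exceeds $rq^BR^N\le\mu R^{N+3}\le m$. Thus $M_z$ is a profile.

\medskip\noindent\emph{Feasibility.}
During the opening, give one processor to each task of type $z$. By~\eqref{eq:low} with $p=0$, each of them is offered at least $C$ units. During burst $p$ of stage $b$, give $R^p$ processors to each task whose type agrees with $z$ on the first $b-1$ blocks. There are exactly $rq^{B-b+1}$ such tasks.

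Consider a type $w\ne z$, and let $b$ be the first block in which $w$ and $z$ differ. Some position $p$ of that block has $h_w(p)\ge h_z(p)+1$. By~\eqref{eq:low}, burst $p$ alone offers each task of type $w$ at least $R^{h_w(p)}\cdot C/R^{h_z(p)+1}\ge C$ units. Hence $\tau$ is feasible upon $M_z$.

\medskip\noindent\emph{On-line algorithms.}
Consider a deterministic algorithm with look-ahead $RC$. Choose a task $\tau_*$ uniformly among all $rq^B$ tasks, let $z$ be its type, and run the algorithm upon $M_z$. Every stage begins with $RC$ slots that are the same in all profiles. Therefore the decisions in the opening do not depend on $z$, and those in stage $b$ depend only on the first $b$ blocks of $z$.

Let $x_t$ be the share of $\tau_*$ in slot $t$, and let $X\equals\sum_{t<T}\gamma_z(x_t)$. By Lemma~\ref{lem:share}, the task $\tau_*$ receives at most $sX$ units by time $T$. We bound the contribution of the three kinds of slots to $\mathbb E[X]$.
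\begin{itemize}
\item In the opening the shares are fixed, so $\mathbb E[x_t]\le r/(rq^B)$. By~\eqref{eq:lin}, the contribution is at most $(N+2)C/q^B$.

\item For the slots with $\mu$ processors, condition on $z$. The task $\tau_*$ is then uniform among $r$ tasks, so its expected share is at most $\mu/r=R^{-2}$. There are at most $B(R+1)C\le NRC$ such slots. By~\eqref{eq:lin}, they contribute at most $(N+2)NC/R$.

\item For burst $p$ of stage $b$, condition on the first $b$ blocks of $z$. This fixes $h_z(p)$, the slots of the burst, and all shares in those slots. The task $\tau_*$ is uniform among $rq^{B-b}$ tasks, so its expected share is at most $qR^p$. By~\eqref{eq:up}, the burst contributes at most $(N+2)(1+q)C/R$. There are $N$ bursts in all.
\end{itemize}
Since $N(2+q)/R\le3Nq/R=q^{-B}$, we obtain
\[
\mathbb E[X]\le(N+2)\,C\Bigl(\frac1{q^B}+\frac{N(2+q)}R\Bigr)\le\frac{2(N+2)\,C}{q^B}.
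\]
Averaging over random choices gives the same bound for a randomized algorithm. If the algorithm succeeds with probability at least $1/2$ upon each $M_z$, then $s\,\mathbb E[X]\ge C/2$, that is,
\begin{equation}\label{eq:s}
s\ge\frac{q^B}{4N+8}.
\end{equation}

\medskip\noindent\emph{The parameters.}
Let $N^*\equals\sqrt{LB/(B+1)}$ and $K\equals\lfloor(N^*-\log L)/B\rfloor$, so that
\[
N^*-\log L-B\le N\le N^*-\log L\le\sqrt L .
\]
We have $N^*\ge\sqrt{L/2}$ and $B\le L^{1/4}$. So for $L_0$ large enough, $K\ge2$, $N+3\le N^*$ and $4N+8\le L$. Then
\[
\log R\le\log(3N)+(B+1)K\le\log L+(1+1/B)N\le(1+1/B)N^* .
\]
Hence $(N+3)\log R\le(1+1/B)(N^*)^2=L$, which is~\eqref{eq:fit}. Next, since $K^2\le L$,
\[
q^B\ge\frac{2^N}{K^{2B}}\ge\frac{2^{N^*}}{L\cdot2^B\cdot L^B}\ge\frac{2^{N^*}}{L^{3B}},
\]
and~\eqref{eq:s} gives the claimed bound on $s$. Finally, $R\ge q^B\ge2L$ for $L_0$ large enough, so the look-ahead that we allowed satisfies
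\[
\frac{RC}{T}\ge\frac{R}{B(R+2)}\ge\frac{1-1/L}{B}. \qedhere
\]
\end{proof}

With $B=\lfloor L^{1/4}\rfloor$, the bound is $2^{\sqrt L-\bigOh(L^{1/4}\log L)}$. With $B=1$ it is $2^{\sqrt{L/2}}/L^4$, against algorithms which see a fraction $1-1/L$ of a period ahead.

\subsection{A sufficient speed}

A \emph{proportional} algorithm is given by fractions $f_1,\ldots,f_n\ge0$ of sum at most $1$. In slot $t$ it runs the canonical schedule with shares $f_iM(t)$, leaving unused the share of a task that has no pending job. It looks neither at the past nor at the future.

\begin{theorem}\label{thm:upper}
Every work-limited system has a proportional algorithm with speed-up factor
\[
32\,(L+1)^{5/2}\cdot2^{1.59\sqrt L}.
\]
\end{theorem}

We shall sort the possible behaviors of the platform into few classes and reserve a part of the processors for each class.

A \emph{window} is a sequence $\nu=(\nu_1,\ldots,\nu_T)$ of values in $\{\mu,\ldots,m\}$ whose length $T$ is one of the periods. The window of a job is the part of the profile between its arrival and its deadline. For real $k>0$, let
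\[
Y_\nu(k)\equals\frac1T\sum_{t=1}^T\min(\nu_t,k),\qquad
\theta_\nu(k)\equals\frac{Y_\nu(k)}k=\frac1T\sum_{t=1}^T\min\Bigl(\frac{\nu_t}k,1\Bigr).
\]
The function $Y_\nu$ is the parallel supply~\cite{bbb} of the window, per slot. It is non-decreasing, while $\theta_\nu$ is non-increasing and at most $1$. For $k\ge\mu$ we have $Y_\nu(k)\ge\mu$.

Let $\Lambda\equals\lfloor L\rfloor+1$, and call the numbers $\mu,2\mu,\ldots,2^{\Lambda-1}\mu$ the \emph{levels}. They are at most $m$. Each value in $\{\mu,\ldots,m\}$ lies in $[k,2k)$ for exactly one level $k$.

\begin{definition}[support]\label{def:support}
A window $\nu$ \emph{supports} $i\in\{0,\ldots,n\}$ if each $j\le i$ can be given a level $k_j$ and a real $y_j\ge0$ such that
\[
\sum_{j\le i:\ k_j=k}y_j\le k\quad\text{for every level }k,
\qquad\text{and}\qquad
\gamma_j(y_j)\,\theta_\nu(k_j)\ge\frac{u_j}{4\Lambda}\quad\text{for every }j\le i.
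\]
\end{definition}

\begin{lemma}\label{lem:support}
If $\tau$ is feasible upon $M$, then any $T_i$ consecutive values of $M$ form a window which supports $i$.
\end{lemma}

\begin{proof}
Let $I$ be the corresponding set of slots and $\nu$ the window. Release all tasks periodically from the beginning of $I$, and take a schedule meeting all deadlines. For $j\le i$, at least $\lfloor T_i/T_j\rfloor\ge T_i/(2T_j)$ jobs of $\tau_j$ are executed within $I$. So $\tau_j$ receives at least $u_jT_i/2$ units in $I$.

For a level $k$, let $I_k\equals\{t\in I\mid k\le M(t)<2k\}$. For each $j\le i$, choose a level $k_j$ such that $\tau_j$ receives at least $u_jT_i/(2\Lambda)$ units in $I_{k_j}$. Let $2y_j$ be its mean share over $I_{k_j}$. The mean shares over $I_k$ sum to less than $2k$, which gives the first condition. By Lemma~\ref{lem:share} and concavity,
\[
\frac{u_jT_i}{2\Lambda}\le|I_{k_j}|\,\gamma_j(2y_j)\le2\,|I_{k_j}|\,\gamma_j(y_j).
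\]
As $\theta_\nu(k_j)\ge|I_{k_j}|/T_i$, the second condition follows.
\end{proof}

We now define the classes. Let
\[
\alpha\equals0.53\sqrt L+\tfrac12\log\Lambda+1,\qquad Z\equals2^{2\alpha}=\Lambda\cdot2^{1.06\sqrt L+2}.
\]

\begin{lemma}\label{lem:classes}
The windows can be partitioned into at most $Z/\Lambda$ classes such that, for any two windows $\nu,\nu'$ of the same class and any level $k$,
\[
\theta_\nu(Zk)\ge2^{-3\alpha}\,\theta_{\nu'}(k).
\]
\end{lemma}

\begin{proof}
For real $k\in[\mu,Zm]$, define the \emph{cell} of $\nu$ at $k$ as the pair of non-negative integers
\[
(a,b)=\left(\left\lfloor\frac{\log(Y_\nu(k)/\mu)}{\alpha}\right\rfloor,\ 
\left\lfloor\frac{\log(1/\theta_\nu(k))}{3\alpha}\right\rfloor\right).
\]
Both coordinates are non-decreasing in $k$. The two logarithms sum to $\log(k/\mu)\le L+2\alpha$, so $a+3b\le H\equals\lfloor L/\alpha\rfloor+2$. Hence all cells of $\nu$ lie on some lattice path with steps $(1,0)$ and $(0,1)$ going from $(0,0)$ to the line $a+3b=H$. Choose such a path for every window, and put two windows in the same class if their paths are equal.

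The number $P_H$ of these paths satisfies $P_0=P_1=P_2=1$ and $P_H=P_{H-1}+P_{H-3}$. Since $1.47^3>1.47^2+1$, induction gives $P_H\le1.47^H$. Now $\log1.47<0.556$ and $H\le\sqrt L/0.53+2$. Therefore $P_H\le2^{1.06\sqrt L+2}=Z/\Lambda$.

Let $(a,b)$ be the cell of $\nu$ at $Zk$, and $(a',b')$ the cell of $\nu'$ at $k$. They lie on one path, so $a\ge a'$ or $b\le b'$. If $a\ge a'$, then
\[
Y_\nu(Zk)\ge\mu2^{\alpha a'}\ge2^{-\alpha}\,Y_{\nu'}(k),
\]
and we conclude by dividing by $Zk=2^{2\alpha}k$. If $b\le b'$, then
\[
\theta_\nu(Zk)\ge2^{-3\alpha(b'+1)}\ge2^{-3\alpha}\,\theta_{\nu'}(k).\qedhere
\]
\end{proof}

Algorithm~\ref{algo} defines the fractions. It is run once, before the system starts.

\begin{algorithm}[ht]
\caption{Fractions for a work-limited system upon $\mu$ to $m$ processors}\label{algo}
\begin{algorithmic}[1]
\REQUIRE The system $\tau$, sorted by non-decreasing period, and the numbers $\mu$ and $m$
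\ENSURE The fractions $f_1,\ldots,f_n$
\STATE let $f_j=0$ for all $j$
\FOR{each class of Lemma~\ref{lem:classes}}
\STATE let $i'$ be the largest index supported by a window of the class
\STATE choose such a window $\nu'$, and values $k_j,y_j$ ($j\le i'$) as in Definition~\ref{def:support}
\STATE add $y_j/(Zk_j)$ to $f_j$, for every $j\le i'$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For one class, the tasks of a given level add at most $1/Z$ to $\sum_jf_j$. There are $\Lambda$ levels and at most $Z/\Lambda$ classes, so $\sum_jf_j\le1$.

Let $\tau$ be feasible upon $M$, and let $\nu$ be the window of a job of $\tau_i$. By Lemma~\ref{lem:support}, $\nu$ supports $i$. So the index $i'$ chosen for the class of $\nu$ is at least $i$. Let $\nu'$, $k_i$ and $y_i$ be the values chosen for that class. Then $f_i\ge y_i/(Zk_i)$, and by monotonicity and concavity
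\[
\gamma_i(f_i\nu_t)\ge\gamma_i(y_i)\,\min\Bigl(\frac{\nu_t}{Zk_i},1\Bigr).
\]
We sum over the window and apply Lemma~\ref{lem:classes}. At speed $1$, the job is offered at least
\[
T_i\,\gamma_i(y_i)\,\theta_\nu(Zk_i)\ \ge\ 2^{-3\alpha}\,T_i\,\gamma_i(y_i)\,\theta_{\nu'}(k_i)\ \ge\ \frac{C_i}{4\Lambda\,2^{3\alpha}}
\]
units. It thus meets its deadline at speed $4\Lambda2^{3\alpha}=32\,\Lambda^{5/2}\,2^{1.59\sqrt L}$, and $\Lambda\le L+1$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

\begin{corollary}\label{cor:main}
As $\Delta=m/\mu$ tends to infinity, uniformly in $\mu$,
\[
2^{(1-o(1))\sqrt{\log\Delta}}\ \le\ S(\mu,m)\ \le\ 2^{(1.59+o(1))\sqrt{\log\Delta}} .
\]
\end{corollary}

\section{Sequential tasks and additional processors}\label{sec:reduc}

Section~4 of~\cite{ccg} replaces the parallel tasks by sequential ones, and then considers paying for a simpler scheduler with additional processors. We examine both ideas upon a varying platform.

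\subsection{Reduction to sequential tasks}

\begin{theorem}\label{thm:seq}
Every system of sequential tasks has a proportional algorithm with speed-up factor $4(L+2)^2$.
\end{theorem}

\begin{proof}
We may assume that $\tau$ is feasible upon some profile, so that $u_i\le1$ and $\sum_iu_i\le m$. We form $\Lambda+1$ groups. For $0\le e<\Lambda$, one group contains the tasks with $2^{-e-1}<u_i\le2^{-e}$. The last group contains the \emph{light} tasks, those with $u_i\le2^{-\Lambda}<1/\Delta$.

Let $J_i$ be the set of indices $j\le i$ in the group of $\tau_i$, and let
\[
U_i\equals\sum_{j\in J_i}u_j,\qquad V_i\equals\max(U_i,\mu),\qquad f_i\equals\frac{u_i}{(L+2)^2\,V_i}.
\]
Within one group, $\sum u_i/V_i\le\int_0^m dx/\max(x,\mu)=1+\ln\Delta\le L+1$. Hence $\sum_if_i\le1$.

Let $\tau$ be feasible upon $M$, and let $\nu$ be the window of a job of $\tau_i$. At speed $1$, this job is offered
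\[
\sum_{t}\min(f_i\nu_t,1)\ \ge\ \frac{T_i}{(L+2)^2}\,\theta_\nu(V_i/u_i)\ =\ \frac{C_i}{(L+2)^2}\cdot\frac{Y_\nu(V_i/u_i)}{V_i}
\]
units. It remains to show that $Y_\nu(V_i/u_i)\ge V_i/4$. If $V_i=\mu$, this follows from $Y_\nu(\mu/u_i)\ge\mu$.

Suppose that $V_i=U_i$. As in the proof of Lemma~\ref{lem:support}, some schedule gives the tasks of $J_i$ a total of at least $U_iT_i/2$ units in this window. They use at most $|J_i|$ processors at a time, so $Y_\nu(|J_i|)\ge V_i/2$. If $\tau_i$ is light, then $V_i/u_i\ge m$, and so $Y_\nu(V_i/u_i)\ge Y_\nu(|J_i|)$. Otherwise $V_i/u_i\ge|J_i|/2$, and so $Y_\nu(V_i/u_i)\ge Y_\nu(|J_i|)/2$.
\end{proof}

It follows that the reduction of~\cite{ccg} has no counterpart here, even with a polylogarithmic loss. Suppose that $\tau$ is replaced, independently of the profile, by a sequential system $\tau'$ whose correct on-line schedules yield correct on-line schedules of $\tau$ at the same speed. Suppose also that $\tau'$ is feasible at speed $\lambda$ wherever $\tau$ is feasible at speed $1$. Then Theorem~\ref{thm:seq} gives an algorithm with speed-up factor $4(L+2)^2\lambda$ for $\tau$. By Theorem~\ref{thm:lower}, some systems require $\lambda\ge2^{(1-o(1))\sqrt L}$.

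\subsection{Additional processors}

We now keep the speed equal to $1$ and give the on-line algorithm $c\,M(t)$ processors in slot $t$, for an integer $c\ge1$. The tuples $\Gamma_i$ then have $cm$ entries. We saw that $c=\lceil\Delta\rceil$ suffices by~\cite{ccg}. In contrast with Theorem~\ref{thm:upper}, a power of $\Delta$ is necessary.

\begin{theorem}\label{thm:proc}
If $c\le\Delta^{1/7}/21$, there is a work-limited system $\tau$ with a common period such that every deterministic on-line algorithm, given $c\,M(t)$ processors of speed $1$, misses a deadline for some profile $M$ upon which $\tau$ is feasible.
\end{theorem}

\begin{proof}
In this proof, let
\[
N\equals16c,\qquad\rho\equals2N^2,\qquad W\equals24cN\rho,\qquad\varepsilon\equals\frac1{12cm\rho}.
\]
Then $N\rho W=6N^7\le(21c)^7\le\Delta$. We measure durations and amounts of execution in multiples of $\rho\cdot(2N)!$, so that all durations below are whole numbers of slots.

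For each type $i\in\{N+1,\ldots,2N\}$ there are $\rho\mu$ tasks, with period $3$, execution requirement $2i/N+1/\rho$ and rate function
\[
\gamma_i(x)\equals\min(x,1)+\frac{i^2}{N^2}\min\Bigl(\frac xW,1\Bigr)+\varepsilon x .
\]
These tasks are work-limited, for the same reasons as in Theorem~\ref{thm:lower}. For each type $z$, the profile $M_z$ repeats three phases of total duration $3$:
\begin{itemize}
\item a \emph{low} phase with $\mu$ processors, of duration $3-z/N\in[1,2)$;
\item a \emph{medium} phase with $N\rho\mu$ processors, of duration $z/N-N/z\in(0,3/2]$;
\item a \emph{high} phase with $N\rho W\mu\le m$ processors, of duration $N/z$.
\end{itemize}

The system is feasible upon $M_z$. Give every task the share $1$ in the medium phase and the share $W$ in the high phase. A task of type $i$ is then offered at least
\[
\Bigl(\frac zN-\frac Nz\Bigr)+\frac Nz\Bigl(1+\frac{i^2}{N^2}\Bigr)=\frac{2i}N+\frac{(i-z)^2}{Nz}
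\]
units, which is enough if $i\ne z$ because $Nz\le\rho$. The tasks of type $z$ obtain the missing $1/\rho$ units from a share $1/\rho$ each in the low phase.

Now release every task at time $0$ and run the algorithm upon $M_{N+1}$, which has the longest low phase. It distributes at most $2c\mu$ units of processor time in that phase, so some type $z$ gets at most $2c\mu/N$ of them. Upon $M_z$, the algorithm takes the same decisions until the low phase ends. We bound the execution received upon $M_z$, averaged over the $\rho\mu$ tasks of type $z$.

In the low phase the average processor time is at most $2c/(N\rho)=1/(8\rho)$. As $\gamma_z(x)\le2x$, this gives at most $1/(4\rho)$ units. In the medium phase the average share is at most $cN$, so the average rate is at most $1+4cN/W+\varepsilon cm$. In the high phase the rate is at most $1+z^2/N^2+\varepsilon cm$. The total is therefore at most
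\[
\frac1{4\rho}+\frac{2z}N+\frac32\cdot\frac{4cN}W+3\varepsilon cm\ =\ \frac{2z}N+\frac3{4\rho}.
\]
This is less than the execution requirement, so some task of type $z$ misses its deadline.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Fixed vs.\ varying platforms}

Upon a fixed platform, a work-limited task is summarized by one number, the share $x$ with $\gamma_i(x)=u_i$. Only the two entries of $\Gamma_i$ around this share matter, which is why the problem of~\cite{ccg} reduces to a sequential one. Upon a varying platform the whole tuple matters. Tasks can then differ in so many incomparable ways that the platform can single out any one type as the one that should have been served first.

Constant fractions, which are optimal for a common power law~\cite{pm,gmsv}, remain a good choice in the worst case. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, memory and randomization can improve on them by at most a constant factor in the exponent.

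\subsection{Optimality and future work}

Corollary~\ref{cor:main} determines $\log S(\mu,m)$ up to a constant factor, and we do not know the right constant between $1$ and $1.59$. For additional processors, the right exponent of $\Delta$ lies between $1/7$ and $1$. These results are asymptotic and take effect only for very large $\Delta$. The example of Section~\ref{sec:model} shows that optimality is already lost with seven processors, but the best speed-up factor for small platforms is open.

Algorithm~\ref{algo} is a finite search, and we make no claim on its running time. The rate functions of Theorem~\ref{thm:lower} also have many changes of slope. It would be useful to know which natural families of rate functions, such as Amdahl's law, behave like sequential tasks.

\begin{thebibliography}{99}

\bibitem{as}
S.~Albers, G.~Schmidt, Scheduling with unexpected machine breakdowns, Discrete Applied Mathematics 110 (2001) 85--99.

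\bibitem{bbb}
E.~Bini, M.~Bertogna, S.~Baruah, Virtual multiprocessor platforms: Specification and use, Proceedings of the 30th IEEE Real-Time Systems Symposium (2009) 437--446.

\bibitem{cs}
D.~Chakrabarty, C.~Swamy, Approximation algorithms for minimum norm and ordered optimization problems, Proceedings of the 51st ACM Symposium on Theory of Computing (2019).

\bibitem{ccg}
S.~Collette, L.~Cucu, J.~Goossens, Integrating job parallelism in real-time scheduling theory, Information Processing Letters 106 (2008) 180--187. Extended version: arXiv:0805.3237.

\bibitem{gmsv}
A.~Guermouche, L.~Marchal, B.~Simon, F.~Vivien, Scheduling trees of malleable tasks for sparse linear algebra, Proceedings of Euro-Par (2015). arXiv:1410.7249.

\bibitem{gms}
S.~Gupta, J.~Moondra, M.~Singh, Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees, arXiv:2311.03230.

\bibitem{hkps}
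M.~Hajiaghayi, M.~Khani, D.~Panigrahi, M.~Springer, Online algorithms for the Santa Claus problem, Advances in Neural Information Processing Systems 35 (2022). arXiv:2210.07333.

\bibitem{kt}
A.~N. Kolmogorov, V.~M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, Uspekhi Matematicheskikh Nauk 14~(2) (1959) 3--86.

\bibitem{mcn}
R.~McNaughton, Scheduling with deadlines and loss functions, Management Science 6~(1) (1959) 1--12.

\bibitem{pstw}
C.~A. Phillips, C.~Stein, E.~Torng, J.~Wein, Optimal time-critical scheduling via resource augmentation, Algorithmica 32 (2002) 163--200.

\bibitem{pm}
G.~N.~S. Prasanna, B.~R. Musicus, The optimal control approach to generalized multiprocessor scheduling, Algorithmica 15~(1) (1996) 17--49.

\end{thebibliography}
\end{document}
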